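# On Parameters of Coupled Dynamics from Video: Crossings, a Dimension Threshold, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the parameters of an equation of motion from video requires learning a state coordinate together with the law. Existing guarantees for deterministic encoder-only fitting cover one degree of freedom, where every visited position can be seen at several velocities. With $d\ge2$ degrees of freedom, finitely many clips visit a set with empty interior. We determine what such clips identify, for arbitrary analytic second-order families with $p$ parameters. For $d=2$, any $p+10$ generic clips that cross pairwise determine the law up to a local analytic change of coordinates. No smoothness of the encoder is assumed, and $p$ clips can fail. In particular, fourteen clips identify all four parameters of a damped double pendulum. For $d\ge3$, finitely many generic clips without self-intersections are fitted exactly by essentially every competing law. A bound on the distortion of the encoder restores identification at rate $M^{-1/(d-2)}$ from $M$ random clips. A matching lower bound shows that this rate is sharp.

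## 1 Introduction

Encoder-only methods estimate physical parameters by mapping each video frame to a latent position and requiring the latent path to obey a declared differential equation (Garcia et al., 2025). Since the coordinate is learned, an exact fit need not have the correct parameters. Wang et al. (2026a) proved identifiability for scalar linear laws. Wang et al. (2026b) treated nonlinear scalar laws with structured velocity dependence, and described their invariants and calibration requirements.

Both works need several velocities at every point of an open set of positions. No finite collection of clips provides this for a double pendulum or a pair of coupled oscillators. Wang et al. (2026b) show that the coordinate map of such a system can be altered away from the observed curves. They leave open whether its parameters can still be recovered. We therefore ask: *when do finitely many passive videos determine the law of a coupled system, and how much ambiguity remains when they do not?*

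Our starting point is that a position seen twice must be encoded identically both times. Whenever two physical paths cross, their latent paths cross at the same pair of times. In the plane, transversal crossings survive perturbation, and their number can grow quadratically with the number of clips. In higher dimensions, generic paths miss one another and only near-crossings remain.

**Contributions.** ① For two degrees of freedom, we prove exact identification from $p+10$ clips, a count that is optimal up to the additive constant. ② For three or more, we show that the coordinate obstruction of Wang et al. (2026b) becomes an obstruction to parameter recovery. ③ For encoders of bounded distortion, we prove the sharp rate $M^{-1/(d-2)}$, with no logarithmic loss. Appendix A discusses related work and the origins of the methods.

## 2 Problem Setup and Identification Targets

**Declared dynamics.** Let $\Theta\subset\mathbb R^p$ be open and let $D\subset\mathbb R^d$ be open and connected. The declared laws are
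$$z''=F_\xi(z,z'),\qquad \xi\in\Theta,$$
where $F:\Theta\times D\times\mathbb R^d\to\mathbb R^d$ is real analytic. Write $\Phi_\xi(t;u,v)$ for the position at time $t$ of the solution with initial state $(u,v)$. The map $\Phi$ is jointly analytic on its open domain.

**Observations.** The physical parameter is $\theta$. We observe $M$ clips of duration $T$, in continuous time and without noise. Clip $m$ has unknown initial state $x_m$ and path $z_m=z_{x_m}$, where $z_x(t)=\Phi_\theta(t;x)$. The visited set is $R_z=\bigcup_m z_m([0,T])$. "Almost every collection" refers to Lebesgue measure on tuples of initial states whose solutions exist on $[0,T]$.

**Shared state map.** As in Wang et al. (2026b), the encoding of a frame depends only on the physical position. We do not require this dependence to be smooth.

**Definition 2.1 (Admissible report).** A *report* is a pair $(f,\eta)$, with $\eta\in\Theta$ and $f:R_z\to D$ locally injective, such that every $\hat z_m=f\circ z_m$ solves the law $\eta$ on $[0,T]$.

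Local injectivity is our non-collapse condition. If frames determine positions, every report is realized by a per-frame encoder.

**Identification target.** For a $C^2$ map $h$, the chain-rule residual is
$$\mathcal R_{h,\eta}(u,v)=D^2h(u)[v,v]+Dh(u)F_\theta(u,v)-F_\eta\big(h(u),Dh(u)v\big).\tag{1}$$
A *witness* for $\eta$ is an analytic diffeomorphism $h$ from a nonempty open set $U\subset D$ onto an open subset of $D$, with $\mathcal R_{h,\eta}=0$ on $U\times\mathbb R^d$. Let $\mathcal O(\theta)$ be the set of parameters that have a witness.

A witness carries every physical motion in $U$ to a motion of the fitted law, so no footage taken in $U$ can exclude it. Our target is the conclusion $\eta\in\mathcal O(\theta)$. It identifies every functional that is constant on this set.

## 3 The planar core: crossings and exact identification

### 3.1 Crossing Coverage and Compatible Parameters

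Clips $i$ and $j$ *cross* if $z_i(t)=z_j(s)$ for some $t,s\in[0,T]$. When frames correspond one-to-one to positions, this says that the two videos have a frame in common.

**Theorem 3.1 (Finite crossing identification).** *Let $d=2$ and fix $\theta$ and $M$. For almost every collection the following holds. If $p+10$ of the clips cross pairwise, then every report $(f,\eta)$ satisfies $\eta\in\mathcal O(\theta)$. The witness can be chosen to agree with $f$ along two of the clips near one of their crossings.*

The exceptional set does not depend on the report, so $\eta$ may be chosen after seeing the data.

The proof uses two clips as a reference. Their latent paths and $\eta$ contain $p+6$ unknown numbers, and any generic further latent path is determined, up to discrete choices, by its crossings with them. A dimension count finds two further clips that are independent of these unknowns. Their crossing equation must then hold identically nearby, which produces the witness. Appendix B gives the details.

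**Proposition 3.2 (Sharpness of the count).** *For every $p\ge1$ there are a planar analytic family and a parameter $\theta$ such that almost every collection of $p$ clips admits a report with $\eta\notin\mathcal O(\theta)$.*

**Corollary 3.3 (Random clips).** *Let $d=2$, and let the initial states be i.i.d. with a density that is positive on some open set. With probability at least $1-Ce^{-cM}$, every report has $\eta\in\mathcal O(\theta)$. The constants $C,c>0$ do not depend on $M$.*

### 3.2 Family-Specific Recovery

**Corollary 3.4 (Coupled semilinear laws).** *Let $D=\mathbb R^2$ and $F_\xi(u,v)=-a_\xi(u)v-b_\xi(u)$, with $a_\xi$ matrix valued. Under the hypotheses of Theorem 3.1, $\eta$ occurs in a report if and only if some invertible affine map $u\mapsto Au+c$ satisfies*
$$a_\eta(Au+c)A=A\,a_\theta(u),\qquad b_\eta(Au+c)=A\,b_\theta(u)\tag{2}$$
*for all $u$.*

These are the matrix versions of the orbit equations of Wang et al. (2026b). The theorem also covers laws with squared-velocity terms.

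**Example: the double pendulum.** Consider point masses $m_1,m_2$ on massless rods of lengths $l_1,l_2$, under gravity $g$. Use the angles $z\in\mathbb R^2$ as coordinates, and add the damping acceleration $-\gamma z'$. The law depends on
$$\xi=\Big(\frac g{l_1},\ \frac g{l_2},\ \frac{m_2}{m_1+m_2},\ \gamma\Big).$$

**Corollary 3.5.** *For this family, $\mathcal O(\theta)=\{\theta\}$. Hence almost every collection of fourteen pairwise crossing clips identifies all four parameters.*

Knowing $g$ then calibrates both lengths.

## 4 Beyond the Plane: Limits of Parameter Identification

Throughout this section, $d\ge3$.

### 4.1 When Finite Video Is Uninformative

Call a path on $[0,T]$ *simple* if it is injective and its velocity never vanishes. Every sufficiently short solution with nonzero initial velocity is simple.

**Proposition 4.1 (Parameter obstruction).** *Fix $M$. For almost every collection of $M$ simple clips, every $\eta\in\Theta$ that has a simple solution on $[0,T]$ occurs in a report. Its state map can be taken to be the restriction of a smooth diffeomorphism of $D$.*

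### 4.2 When Bounded Distortion Restores Identification

Fix $L>1$ and compact sets $\Theta_0\subset\Theta$ and $K\subset D$. An *$L$-report* is a report with $\eta\in\Theta_0$, $f(R_z)\subset K$, and
$$L^{-1}|u-u'|\le|f(u)-f(u')|\le L|u-u'|\qquad(u,u'\in R_z).$$

**Theorem 4.2 (Identification rate).** *Let $x_1,x_2,\dots$ be i.i.d. with a density bounded below by a positive constant on a product of open balls $U_0\times V$. There are a nonrandom ball $U\subset U_0$ and a nonrandom compact set $K'\subset D$ with the following property. Almost surely there is $C<\infty$ such that, for all large $M$, every $L$-report $(f,\eta)$ on the first $M$ clips admits an analytic $2L$-bi-Lipschitz map $h:U\to K'$ with*
$$\sup_{U\times V}|\mathcal R_{h,\eta}|\le C\,M^{-1/(d-2)}.$$

**Theorem 4.3 (Matching ambiguity).** *Fix $u_0\in D$ and $0<s_-<s_+$, and let $r>0$ be sufficiently small. Suppose that $T\le r$ and that the initial states are i.i.d. with a bounded density supported in $\{|u-u_0|\le r,\ s_-\le|v|\le s_+\}$. For every $L>1$ and $\alpha>0$ there is $c>0$ such that, for every $M$, the following has probability at least $1-\alpha$. Every $\eta$ with*
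$$|\eta-\theta|\le c\,M^{-1/(d-2)}$$
*occurs in a report whose state map extends to a smooth $L$-bi-Lipschitz diffeomorphism of $\mathbb R^d$ and moves points of $R_z$ by at most $2cM^{-1/(d-2)}$.*

To interpret the exponent, note that two random clips pass within distance $\varepsilon$ with probability of order $\varepsilon^{d-2}$. When $M\varepsilon^{d-2}$ is small, near-crossings are sparse enough to be absorbed by the unknown latent initial states. When it is large, they force the errors of different clips to agree with one function of position, which a coordinate change removes. The resulting rate is faster than the scale $M^{-1/(d-1)}$ at which the clips fill space. The proofs are in Appendices C and D.

**Corollary 4.4 (Parameter rates).** *Assume the hypotheses of Theorem 4.2.*

1. *For semilinear laws on $\mathbb R^d$, every $L$-report satisfies (2) on $U$ up to $O(M^{-1/(d-2)})$, for an affine map with $\|A^{\pm1}\|\le2L$.*
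2. *Suppose the laws are polynomials of fixed degree in $v$ with linear term $-\gamma_\xi v$, where $\gamma_\xi$ is a coordinate of $\xi$. Then $|\gamma_\eta-\gamma_\theta|=O(M^{-1/(d-2)})$ uniformly over $L$-reports. This order is attained under the hypotheses of Theorem 4.3, if $\Theta_0$ and $K$ are neighborhoods of $\theta$ and of the closure of the region the clips can reach.*

Part 2 includes $d$-link pendula with uniform damping. Table 1 summarizes the three regimes.

**Table 1.** What passive clips determine about an analytic law.

| Dimension | State map | Clips | Conclusion |
|---|---|---|---|
| $d=2$ | Locally injective | $p+10$, generic, pairwise crossing | Exact up to local coordinates |
| $d\ge3$ | Smooth diffeomorphism | Finitely many, generic, simple | Every law with a simple solution fits |
| $d\ge3$ | Distortion at most $L$ | $M$, random | Error of order $M^{-1/(d-2)}$ |

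## 5 Discussion and limitations

Exact identification from finite video does not require the clips to cover an open set of positions. It extends from one degree of freedom to two. From three onward, it is replaced by approximate identification under a quantitative restriction on the encoder.

**Limitations.** The results are structural. They do not address frame sampling, pixel noise or optimization, and the constant in Theorem 4.2 is not explicit. Segments of one long video are not jointly generic, so that setting is not covered. Theorem 4.3 establishes sharpness for short clips in a small region. Bounds on higher derivatives of the encoder could give faster rates.

## A Extended related work

**Identifiable dynamics.** The notions of report and witness, and the residual (1), are adapted from Wang et al. (2026b). For multidimensional stochastic systems, Wang et al. (2026c) obtain identification from changes of diffusion regime. Sontag (2002) shows that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters, when the observation map belongs to that finite-dimensional model. Our dimension count is in the same spirit. Here, however, the state map is an arbitrary function and every clip adds unknown initial conditions.

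**Geometry from coincidences.** Kurylev et al. (2010) and Meyerson (2020) recover Riemannian metrics from intersection data of geodesics. Robinson and Thiel (2007) recover dynamics up to topological conjugacy from recurrences. These works established that coincidences can determine a system, using infinitely many of them. Our results concern finitely many trajectories of a general second-order law.

**Methods.** Appendix B uses standard o-minimal dimension theory. Lemma C.1 is a doubling property of analytic families, of a known type. Lemma C.2 combines the graph-container idea of Kleitman and Winston (1982) with a qualitative form of velocity averaging (Golse et al., 1988). The contradiction argument in Appendix C.3 follows the blow-up method of regularity theory.

## B Proofs for the planar theory

### B.1 Preliminaries

Put $J_\xi(t;u,v)=\det\partial_v\Phi_\xi(t;u,v)$. Since $J_\xi=t^d+O(t^{d+1})$, its zeros in $t$ are isolated for each fixed $(\xi,u,v)$. The next lemma holds in every dimension.

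**Lemma B.1 (Automatic analyticity).** *Let $U,V$ be open balls and let $h:U\to D$ be locally Lipschitz. Suppose $h$ maps every $\theta$-solution whose states stay in $U\times V$ to an $\eta$-solution. Then $h$ is analytic and $\mathcal R_{h,\eta}=0$ on $U\times\mathbb R^d$.*

*Proof.* Any $u_*\in U$ can be written as $\Phi_\theta(t;u_1,v_1)$ along a short solution with states in $U\times V$ and $J_\theta(t;u_1,v_1)\ne0$. By the implicit function theorem and Rademacher's theorem, we may perturb $(u_1,v_1)$, keeping the endpoint, so that $h$ is differentiable at $u_1$. Uniqueness of solutions gives
$$h(\Phi_\theta(t;u_1,v))=\Phi_\eta\big(t;h(u_1),Dh(u_1)v\big)$$
for $v$ near $v_1$. Hence $h$ is analytic near $u_*$. The residual vanishes on $U\times V$ by the chain rule, and for all $v$ by analyticity. ∎

**Generic tuples.** Expand the real ordered field by constants for $\theta,T$ and by the restrictions of $\Phi$ to all compact rational boxes in its domain. The language is countable. The structure is a reduct of $\mathbb R_{\rm an}$, so it is o-minimal (van den Dries, 1986).

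For a finite real tuple $B$, let $\operatorname{dcl}(B)$ be the set of reals definable from $B$. Let $\dim(a/B)$ be the least number of coordinates of $a$ that, together with $B$, define the others. Call $a\in\mathbb R^n$ *generic over $B$* if $\dim(a/B)=n$. We use the following standard facts (Pillay, 1988; van den Dries, 1998).

- **(G1)** $\dim(a,b/B)=\dim(a/B,b)+\dim(b/B)$.
- **(G2)** If $a$ is generic over $B$, every $B$-definable set containing $a$ contains a neighborhood of $a$. Every $B$-definable map defined at $a$ is $C^2$ and has constant rank near $a$.
- **(G3)** Almost every $a\in\mathbb R^n$ is generic over the empty tuple. This holds because there are countably many sets definable without parameters, and those with empty interior are null.

An isolated solution of a definable equation is definable from its parameters, since a rational box isolates it. Consequently,
$$\begin{aligned}J_\xi(\tau;u,v)\ne0&\ \Longrightarrow\ v\in\operatorname{dcl}\big(\xi,\tau,u,\Phi_\xi(\tau;u,v)\big),\\ J_\xi(\tau;u,v)=0&\ \Longrightarrow\ \tau\in\operatorname{dcl}(\xi,u,v).\end{aligned}\tag{3}$$

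### B.2 Proof of Theorem 3.1

By (G3), assume that $(x_1,\dots,x_M)$ is generic. Discard clips so that $M=p+10$ and all pairs cross. Choose times with $z_i(t_{ij})=z_j(t_{ji})$. Fix any report, and let $y_m$ be the initial state of $\hat z_m$. Then
$$\hat z_i(t_{ij})=\hat z_j(t_{ji}).\tag{4}$$

**Step 1: crossing times are coordinates.** The state $x_j\in\mathbb R^4$ is definable from $x_i$ and the four numbers $(t_{ij},t_{ji},z_j'(t_{ji}))$. Since $x_j$ is generic over the other initial states, so are these four numbers. By (G1), they lie in $\operatorname{dcl}(x_i,x_j)$.

For $m\ge3$, put $c_m=(t_{m1},t_{m2},t_{1m},t_{2m})$ and $\tau_m=t_{m2}-t_{m1}$. Then
$$\Phi_\theta\big(\tau_m;z_1(t_{1m}),z_m'(t_{m1})\big)=z_2(t_{2m}).$$
The starting state in this equation and the time $t_{m1}$ lie in $\operatorname{dcl}(x_1,x_m)$. The time $t_{m2}$ does not, so neither does $\tau_m$. By (3), the Jacobian is nonzero and $z_m'(t_{m1})\in\operatorname{dcl}(x_1,x_2,c_m)$. Thus $x_m$ and $c_m$ are definable from each other over $(x_1,x_2)$.

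**Step 2: two clips remain generic.** Let $B=(x_1,x_2,\eta,y_1,y_2)$. Over $(x_1,x_2)$, this tuple is definable from $\eta$, the common latent position at the crossing of clips 1 and 2, and the two latent velocities there. Hence $\dim(B/x_1,x_2)\le p+6$. With $n=M-2=p+8$, (G1) gives
$$\dim(x_3,\dots,x_M/B)\ge4n-(n-2).$$
If none of these states were generic over $B$, the left side would be at most $4n-n$. So some $x_i$ is generic over $B$. If no other state were generic over $(B,x_i)$, the left side would be at most $4n-(n-1)$. So some pair $(x_i,x_j)$ is generic over $B$.

**Step 3: their latent paths are definable.** We show that $y_i\in\operatorname{dcl}(B,x_i)$. By Step 1, $c_i$ is generic over $B$. Write $s_1=t_{1i}$, $s_2=t_{2i}$, $\tau=\tau_i$ and $w=\hat z_i'(t_{i1})\in\mathbb R^2$. By (4),
$$\Phi_\eta\big(\tau;\hat z_1(s_1),w\big)=\hat z_2(s_2).\tag{5}$$
If the Jacobian in (5) is nonzero, then $w\in\operatorname{dcl}(B,c_i)$ by (3).

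Otherwise $\tau\in\operatorname{dcl}(B,s_1,w)$. The analytic path $\hat z_2$ is nonconstant because $z_2$ is nonconstant and $f$ is locally injective. So $s_2$ is an isolated solution of (5), and it also lies in $\operatorname{dcl}(B,s_1,w)$. Therefore
$$\dim(w,\tau,s_2/B,s_1)\le2=\dim(\tau,s_2/B,s_1),$$
and (G1) again gives $w\in\operatorname{dcl}(B,c_i)$.

Flowing back from time $t_{i1}$ yields $y_i=g_i(x_i)$ for a $B$-definable map $g_i$. In the same way, $y_j=g_j(x_j)$.

**Step 4: one crossing gives an identity.** Let $X(t,u,v)$ be the initial state of the $\theta$-solution that has state $(u,v)$ at time $t$. For $k=i,j$, put
$$H_k(t,u,v)=\Phi_\eta\big(t;g_k(X(t,u,v))\big).$$
These maps are $B$-definable once the flows are restricted to suitable rational boxes.

Let $u_*=z_i(t_{ij})$, $v_i=z_i'(t_{ij})$ and $v_j=z_j'(t_{ji})$. The eight numbers $(t_{ij},t_{ji},u_*,v_i,v_j)$ define $(x_i,x_j)$, so they are generic over $B$. By (4), they satisfy
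$$H_i(t,u,v)=H_j(s,u,\tilde v).$$
By (G2), this equation holds on a rational open box around them. Its left side does not involve $(s,\tilde v)$, and its right side does not involve $(t,v)$. Both therefore equal a $B$-definable function $h(u)$. By (G2), $h$ is $C^2$ with constant rank near $u_*$.

The quantity $X(t,z(t),z'(t))$ is constant along any $\theta$-solution $z$. Hence $h$ maps $\theta$-solutions with states near $(u_*,v_i)$ to $\eta$-solutions. Lemma B.1 shows that $h$ is analytic near $u_*$ with zero residual. By construction, $h\circ z_i=\hat z_i$ near $t_{ij}$ and $h\circ z_j=\hat z_j$ near $t_{ji}$.

Finally, $v_i$ and $v_j$ are linearly independent by genericity. The two arcs form a small cross on which $h=f$ is injective. If $h$ had rank at most one, the rank theorem would give a continuous injection of this cross into $\mathbb R$, which is impossible. So $h$ has rank two and restricts to a witness. ∎

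### B.3 Proofs of the consequences

*Proof of Proposition 3.2.* Take $D=\mathbb R^2$, $\Theta=\mathbb R^p$, $\theta=0$ and
$$F_\xi(u,v)=|\xi|^2v_1^3\big(v_1^p+\xi_1v_1^{p-1}+\dots+\xi_p\big)e_1.$$
The physical clips have constant velocities. Choose $\eta$ so that the roots of the monic polynomial are the first components of these $p$ velocities. Then $(\mathrm{id},\eta)$ is a report, and $\eta\ne0$ for almost every collection. By (1), a witness would make $F_\eta$ quadratic in $v$, whereas its degree is $p+3$. ∎

*Proof of Corollary 3.3.* Choose $p+10$ solutions with initial states in the given open set that pass through one point at a small positive time, with pairwise independent velocities. Transversal crossings persist under perturbation. Thus each of $\lfloor M/(p+10)\rfloor$ independent blocks of clips crosses pairwise with a fixed positive probability. Apply Theorem 3.1. ∎

*Proof of Corollary 3.4.* For semilinear laws,
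$$\mathcal R_{h,\eta}=D^2h[v,v]+\big(a_\eta(h)Dh-Dh\,a_\theta\big)v+b_\eta(h)-Dh\,b_\theta.\tag{6}$$
A witness is therefore affine on a ball and satisfies (2) there. Analyticity extends (2) to $\mathbb R^2$. Conversely, an invertible affine map satisfying (2) gives a report. ∎

*Proof of Corollary 3.5.* The law is $\nabla_{z'}z'=-\gamma z'-\operatorname{grad}\Pi$, for the kinetic metric and potential
$$G=(m_1+m_2)l_1^2\,dz_1^2+2m_2l_1l_2\cos(z_1-z_2)\,dz_1dz_2+m_2l_2^2\,dz_2^2,$$
$$\Pi=-(m_1+m_2)gl_1\cos z_1-m_2gl_2\cos z_2.$$
Here $z_1,z_2$ denote the two angles. The first derivatives of $G$ vanish at the origin, and the Gauss curvature there is $\kappa_0=m_2l_1l_2/\det G(0)>0$.

Let $h$ be a witness. Comparing degrees in $v$ in (1) shows that $\gamma_\eta=\gamma_\theta$, and that $h$ preserves the Levi-Civita connection and the field $\operatorname{grad}\Pi$. Restrict to a ball where the curvature is nonzero. The metrics $G_\theta$ and $h^*G_\eta$ have the same nonzero Ricci tensor, so they are pointwise proportional. Both are parallel, so the factor is constant. Rescaling the fitted masses, which does not change $\eta$, makes $h$ an isometry with $\Pi_\eta\circ h=\Pi_\theta+\text{const}$.

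An isometry between connected open subsets of complete, simply connected analytic Riemannian manifolds extends to a global isometry (Kobayashi and Nomizu, 1963, Ch. VI, §6). Both metrics are periodic on $\mathbb R^2$, hence complete. So $h$ extends, and the identity between the potentials extends by analyticity. In particular, $h$ maps minima to minima. Every minimum is a translate of the origin by a period.

Write $(a,b,\varrho)$ for the first three coordinates of $\xi$. The following quantities are thus equal for the two laws:
$$I_1=\operatorname{tr}(G^{-1}D^2\Pi)(0)=\frac{a+b}{1-\varrho},\qquad I_2=\det(G^{-1}D^2\Pi)(0)=\frac{ab}{1-\varrho},$$
$$I_3=\tfrac12\kappa_0(\max\Pi-\min\Pi)=\frac{b+\varrho a}{1-\varrho}.$$
They give $a=I_1-I_3$. Then $a/(1-\varrho)=I_1-I_2/a$ gives $\varrho$, and $I_2$ gives $b$. ∎

## C Proofs for the identification rate

### C.1 A finite-dimensional family of coordinate maps

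Shrink $V$ so that $0\notin\overline V$. The bound in Lemma C.1 transfers the final estimate back to the original ball. Let $u_0$ be the center of $U_0$, let $K_1\subset D$ be a compact neighborhood of $K$, and put
$$Z=\{\zeta=(\eta,P,A):\ \eta\in\Theta_0,\ P\in K_1,\ \|A^{\pm1}\|\le3L/2\}.$$
Fix a small $\tau>0$, write $U_k=B(u_0,k\tau)$ for $k\ge1$, and set $U=U_1$.

On bounded sets of velocities, $\Phi_\theta(\tau;u_0,v)=u_0+\tau v+O(\tau^2)$ in $C^1$. This map therefore has an analytic inverse $\mathsf v:U_4\to\{|v|<5\}$. Define
$$h_\zeta(u)=\Phi_\eta\big(\tau;P,A\mathsf v(u)\big),\qquad \mathcal R_\zeta=\mathcal R_{h_\zeta,\eta},\qquad\|\mathcal R_\zeta\|=\max_{\overline U\times\overline V}|\mathcal R_\zeta|.$$
The maps $h_\zeta$ and $\mathcal R_\zeta$ are jointly analytic for $\zeta$ near $Z$ and $u\in U_4$. Also $Dh_\zeta=A+O(\tau)$. For small $\tau$, every $h_\zeta$ with $\zeta\in Z$ is thus $2L$-bi-Lipschitz on $U_4$, with values in a fixed compact set $K'\subset D$.

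Suppose that $h$ is smooth near $\overline U_{3/2}$ and that $\zeta=(\eta,h(u_0),Dh(u_0))\in Z$. The paths $h(\Phi_\theta(t;u_0,v))$ and $\Phi_\eta(t;h(u_0),Dh(u_0)v)$ have the same initial state. They solve the law $\eta$ with and without the forcing $\mathcal R_{h,\eta}$, respectively. Gronwall's inequality, applied to these equations and their first two $v$-derivatives, gives
$$\|h-h_\zeta\|_{C^2(\overline U)}\le C\,\|\mathcal R_{h,\eta}\|_{C^2(\overline U_{3/2}\times\{|v|\le2\})}.\tag{7}$$
The constant is uniform when $h$ is bounded in $C^4(\overline U_{3/2})$ and takes values in a fixed compact subset of $D$.

**Lemma C.1 (Normalized residuals).** *Each compact $Y\subset U_4\times\mathbb R^d$ has a complex neighborhood on which every $\mathcal R_\zeta$, $\zeta\in Z$, is holomorphic and bounded by $C_Y\|\mathcal R_\zeta\|$. Hence, if $\delta_n>0$ and $\|\mathcal R_{\zeta_n}\|\le\delta_n$, a subsequence of $\mathcal R_{\zeta_n}/\delta_n$ converges in $C^\infty_{\rm loc}(U_4\times\mathbb R^d)$ to an analytic function.*

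*Proof.* We may take $Y$ to be a product of closed balls containing $\overline U\times\overline V$. By compactness, it suffices to treat $\zeta$ in a small closed ball. The family is then jointly holomorphic near the product of this ball with a small closed complex tube $Y_1$ around $Y$. The functions $a(\zeta)=\max_{Y_1}|\mathcal R_\zeta|$ and $b(\zeta)=\|\mathcal R_\zeta\|$ are subanalytic.

Suppose no bound $a\le Cb$ holds. The subanalytic set $\{(\zeta,s):0<s\le1,\ b(\zeta)<s\,a(\zeta)\}$ then has a limit point with $s=0$. By the curve selection lemma, an analytic arc approaches that point from within the set (Bierstone and Milman, 1988). Along it, $a(\zeta(r))>0$ and $b(\zeta(r))=o(a(\zeta(r)))$ as $r\downarrow0$.

Expand $\mathcal R_{\zeta(r)}=r^k(R+O(r))$ on $Y_1$, with $R\not\equiv0$ holomorphic. The function $R$ cannot vanish identically on $U\times V$. So $a$ and $b$ both have order $r^k$, a contradiction. The last assertion follows from Montel's theorem. ∎

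**Reduction to uniform sampling.** Let $\mu$ be the uniform law on $\Omega=U_2\times V$. The sampling law is a mixture in which $\mu$ has positive weight. The clips drawn from that component are i.i.d. and almost surely form a positive limiting fraction of the sample. Reports restrict to them, so we may assume that $x_m\sim\mu$.

We may also shorten $T$. Choose it so that paths from $\overline\Omega$ stay in $U_3$ with speed bounded below, and so that $x\mapsto(z_x(t),z_x(s))$ is a local diffeomorphism whenever $t\ne s$. Write $\pi(x,t)=z_x(t)$ and $\mu_M=M^{-1}\sum_{m\le M}\delta_{x_m}$.

### C.2 Sparse near-crossings

**Lemma C.2 (Separated clips occupy disjoint regions).** *Almost surely, the following holds along every sequence of sample sizes $M\to\infty$. Let $\varepsilon_M\to0$ with $M\varepsilon_M^{d-2}\to\infty$, and let $I,I'\subset(0,T)$ be closed rational intervals. Suppose $S_M,S'_M\subset\{1,\dots,M\}$ satisfy*
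$$|z_i(t)-z_j(s)|>\varepsilon_M\qquad(i\in S_M,\ j\in S'_M,\ t\in I,\ s\in I').$$
*If $M^{-1}\sum_{i\in S_M}\delta_{x_i}\to\nu$ and $M^{-1}\sum_{j\in S'_M}\delta_{x_j}\to\nu'$ weakly, then $\pi_*(\nu\otimes dt|_I)$ and $\pi_*(\nu'\otimes dt|_{I'})$ are mutually singular.*

*Proof.* **Containers.** After decreasing $\varepsilon=\varepsilon_M$ by at most a factor two, assume that $1/\varepsilon$ is an integer at most $M$. Choose integers $n=o(M)$ with $1/n=o(\varepsilon^{d-2})$. Write $x\sim x'$ if $z_x(I)$ and $z_{x'}(I')$ are within distance $\varepsilon$.

Start with $A'=\Omega$. While some $i\in S_M$ has $\mu\{x'\in A':x_i\sim x'\}>1/n$, record $i$ and remove that set from $A'$. This stops within $n$ steps. Then put
$$A=\big\{x\in\Omega:\ \mu\{x'\in A':x\sim x'\}\le1/n\big\}.$$
We have $x_i\in A$ for $i\in S_M$ and $x_j\in A'$ for $j\in S'_M$. Moreover,
$$(\mu\otimes\mu)\{(x,x')\in A\times A':x\sim x'\}\le1/n=o(\varepsilon^{d-2}).\tag{8}$$

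**Uniform sampling of containers.** The sets $A,A'$ are determined by $I,I',\varepsilon,n$ and the recorded states. Fix $I,I'$, a rational box $Q$, a rational $\beta>0$, and $0<\kappa\le\beta$. For a fixed choice of $\varepsilon$, $n$ and at most $\kappa M$ recorded indices, the other states are independent of the resulting sets. Hoeffding's inequality gives
$$\mathbb P\big(\mu_M(A\cap Q)>\mu(A\cap Q)+2\beta\big)\le e^{-2\beta^2M},$$
and likewise for $A'$. If $\kappa=\kappa(\beta)$ is small, there are at most $M^2e^{\beta^2M}$ choices. By Borel–Cantelli, almost surely no choice violates the bound for large $M$. Intersecting over the countably many $(I,I',Q,\beta)$ defines the event in the statement.

Pass to a subsequence along which $\mathbf 1_A\to\varphi$ and $\mathbf 1_{A'}\to\varphi'$ weak-$*$ in $L^\infty(\mu)$. Approximating continuous test functions by step functions on rational boxes gives $\nu\le\varphi\mu$ and $\nu'\le\varphi'\mu$.

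**Averaging.** Let $\rho_M$ and $\rho$ be the densities of $\pi_*(\mathbf 1_A\mu\otimes dt|_I)$ and $\pi_*(\varphi\mu\otimes dt|_I)$. They are uniformly bounded. We claim that $\rho_M\to\rho$ in $L^1$ along a subsequence.

Let $\psi_M=\operatorname{sign}(\rho_M-\rho)$, with weak-$*$ limit $\psi$, and put $(\mathcal X\psi)(x)=\int_I\psi(z_x(t))\,dt$. The functions $(\psi_M-\psi)\otimes(\psi_M-\psi)$ tend to zero weak-$*$ on $\mathbb R^{2d}$. For $t\ne s$, the pair $(z_x(t),z_x(s))$ has a density under $\mu$. Expanding the square and using dominated convergence in $(t,s)$ gives $\|\mathcal X(\psi_M-\psi)\|_{L^2(\mu)}\to0$. Hence
$$\|\rho_M-\rho\|_{L^1}=\int(\mathbf 1_A-\varphi)\,\mathcal X\psi_M\,d\mu\to0.$$
Define $\rho'_M$ and $\rho'$ similarly from $A'$, $\varphi'$ and $I'$. It follows that
$$\varepsilon^{-d}\iint_{|u-u'|\le\varepsilon}\rho_M(u)\rho'_M(u')\,du\,du'\ \longrightarrow\ |B(0,1)|\int\rho\rho'.\tag{9}$$

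**Counting encounters.** The double integral in (9) is the measure of those $(x,t,x',s)\in A\times I\times A'\times I'$ with $|z_x(t)-z_{x'}(s)|\le\varepsilon$. Fix an angle $\alpha>0$. The state at time $s$ has a bounded density with bounded support. Encounters whose tangent lines make an angle below $\alpha$ therefore contribute at most $C\alpha^{d-1}\varepsilon^d$.

For the other encounters, divide $I\times I'$ into $O_\alpha(1)$ rectangles on which the velocities vary by a small multiple of $\alpha$. On a rectangle containing such an encounter, the map $(t,s)\mapsto z_x(t)-z_{x'}(s)$ has an inverse with Lipschitz constant $O(1/\alpha)$. Each pair $x\sim x'$ thus contributes area at most $C_\alpha\varepsilon^2$. By (8), the total is $o(\varepsilon^d)$.

So $\int\rho\rho'\le C\alpha^{d-1}$ for every $\alpha$, and $\rho\rho'=0$ almost everywhere. ∎

### C.3 Proof of Theorem 4.2

Work on the almost sure event where Lemma C.2 holds and $\mu_M\to\mu$ weakly. For an $L$-report $(f,\eta)$ and $\zeta\in Z$, put
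$$e_m^\zeta=\hat z_m-h_\zeta\circ z_m,\qquad a_m^\zeta=\big(e_m^\zeta(0),(e_m^\zeta)'(0)\big).$$
Let $\operatorname{med}(\zeta)$ be the lower median of $|a_m^\zeta|$ over the clips that start in $U$. Define the *excess*
$$\delta(f,\eta)=\min_{P,A:\ \zeta=(\eta,P,A)\in Z}\big(\|\mathcal R_\zeta\|+\operatorname{med}(\zeta)\big).$$
It suffices to show that the excess is $O(M^{-1/(d-2)})$ uniformly over $L$-reports.

Suppose not. Along a sequence of sample sizes there are then reports $(f_M,\eta_M)$ whose excesses satisfy $M\delta_M^{d-2}\to\infty$. Let $\zeta_M$ be minimizers, with associated $h_M,e_m,a_m$. We pass to subsequences freely.

**Step 1: convergence to a witness.** Extend $f_M$ to an $L$-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. We may assume that $f_M\to f_\infty$ locally uniformly, $\eta_M\to\eta_\infty$, and $\zeta_M\to\zeta_\infty$. Write $h_\infty=h_{\zeta_\infty}$.

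The latent paths have bounded positions and speeds, hence bounded accelerations. Since the sample is dense in $\Omega$, every $f_\infty\circ z_x$ with $x\in\Omega$ solves the law $\eta_\infty$. Interpolation gives
$$\max_m\|\hat z_m-f_\infty\circ z_m\|_{C^1}\to0.$$
Density also shows that $f_\infty$ is $L$-bi-Lipschitz on $U_2$, with values in $K$. By Lemma B.1, it is a witness on $U_2$.

The pair $(P_*,A_*)=(f_\infty(u_0),Df_\infty(u_0))$ is interior to the constraints on $(P,A)$ in $Z$. By (7), $h_{(\eta_\infty,P_*,A_*)}=f_\infty$ on $\overline U$. Testing the minimum with $(\eta_M,P_*,A_*)$ shows that $\delta_M\to0$.

Since $\operatorname{med}(\zeta_M)\to0$, for every $\beta>0$ the closed set $\{|f_\infty-h_\infty|\le\beta\}$ contains at least half the volume of $U$. These two analytic maps therefore agree on $U_2$. Also $\mathcal R_{\zeta_\infty}=0$ on $U\times V$, hence on $U_4\times\mathbb R^d$. So $f_\infty\circ z_x$ and $h_\infty\circ z_x$ solve the same initial value problem, and $\max_m\|e_m\|_{C^1}\to0$.

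**Step 2: linearization.** By Lemma C.1, $\mathcal R_{\zeta_M}/\delta_M\to g$ in $C^\infty_{\rm loc}$, with $g$ analytic. Let $B_0(u,v)$ and $B_1(u,v)$ be the position and velocity derivatives of $F_{\eta_\infty}$ at $(h_\infty(u),Dh_\infty(u)v)$. Uniformly in $m$ and $t$,
$$e_m''=(B_0+o(1))e_m+(B_1+o(1))e_m'-\delta_M(g+o(1)),$$
with coefficients evaluated at $(z_m,z_m')$.

The ratios $a_m/\delta_M$ need not be bounded, so we compactify. Give clip $m$ the mark
$$\omega_m=\Big(x_m,\ \frac{(a_m,\delta_M)}{|(a_m,\delta_M)|}\Big)\in\overline\Omega\times\{(a,\sigma):|a|^2+\sigma^2=1,\ \sigma\ge0\}.$$
The empirical measures of the marks converge to a measure $\Lambda$ with $x$-marginal $\mu$. At least half of the clips starting in $U$ have $|a_m|\le\delta_M$. Hence
$$\Lambda(\sigma\ge1/\sqrt2)>0.\tag{10}$$

For $\omega=(x,a,\sigma)$, let $E_\omega$ solve
$$E''=B_0E+B_1E'-\sigma g,\qquad(E(0),E'(0))=a,\tag{11}$$
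along $z_x$. By Gronwall's inequality, $e_m/|(a_m,\delta_M)|-E_{\omega_m}\to0$ uniformly.

Put $W(\omega,t)=E_\omega(t)/\sigma$, with values in the sphere $\mathbb R^d\cup\{\infty\}$. This function is defined and continuous on the open set where $(E_\omega(t),\sigma)\ne0$. If $\sigma=0$, then $E_\omega$ is a nonzero solution of a homogeneous linear equation, so its zeros are isolated. Thus $W$ is defined $\Lambda\otimes dt$-almost everywhere.

**Step 3: the limit depends only on position.** Let $O,O'$ be nonempty open subsets of the sphere with disjoint closures. Their finite parts are at Euclidean distance $c>0$. Take open sets of marks $Q,Q'$ and closed rational intervals $I,I'\subset(0,T)$ with
$$\overline Q\times I\subset W^{-1}(O),\qquad\overline{Q'}\times I'\subset W^{-1}(O').$$
For large $M$, we have $e_i(t)/\delta_M\in O$ whenever $\omega_i\in Q$ and $t\in I$. Likewise $e_j(s)/\delta_M\in O'$ whenever $\omega_j\in Q'$ and $s\in I'$. Since $f_M-h_M$ is $3L$-Lipschitz on $U_4$,
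$$|z_i(t)-z_j(s)|\ge c\delta_M/(3L).$$

Apply Lemma C.2 to these two sets of clips, with $\varepsilon_M=c\delta_M/(4L)$. Their limiting measures dominate the $x$-marginals of $\Lambda|_Q$ and $\Lambda|_{Q'}$. The images of $\Lambda\otimes dt|_{Q\times I}$ and $\Lambda\otimes dt|_{Q'\times I'}$ under $(\omega,t)\mapsto z_x(t)$ are therefore mutually singular. By countable covering, the same holds for the restrictions to $W^{-1}(O)$ and $W^{-1}(O')$.

Now condition on the position $u=z_x(t)$. For almost every $u$, the conditional law of $W$ does not charge both members of any such pair $O,O'$ from a countable base. It is thus a point mass. Hence there is a Borel function $w$ with
$$W(\omega,t)=w(z_x(t))\qquad\Lambda\otimes dt\text{-almost everywhere}.\tag{12}$$

**Step 4: $w$ is finite and smooth.** The set $\mathcal W=\pi(\Omega\times(0,T))$ is open and connected, and it contains $U_2$. Fix a point of $\mathcal W$ and a small $s>0$. By Fubini, we can write this point as $z_x(t)$ with $t$ chosen so that (12) holds $\Lambda$-almost everywhere at each of the times $t,t+s,t+2s$. Use the state $(u,v)$ at time $t$ as a coordinate near $x$, ranging over a small product of balls. For $k=1,2$, the maps $v\mapsto\Phi_\theta(ks;u,v)$ are diffeomorphisms onto their images, with Jacobians bounded below uniformly in $u$.

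Let $\chi=\mathbf 1_{\{w=\infty\}}$. Since $W=\infty$ exactly when $\sigma=0$, (12) gives $\chi(u)=\chi(\Phi_\theta(s;u,v))$ for almost every $(u,v)$. Average against a smooth bump function of $v$ and substitute $u'=\Phi_\theta(s;u,v)$. This shows that $\chi$ locally has a smooth representative. Since $\chi$ takes only the values 0 and 1, it is almost everywhere constant on $\mathcal W$. By (10), that constant is zero. So $w$ is finite almost everywhere, and $\sigma>0$ for $\Lambda$-almost every mark.

For small $s$, solutions of (11) are determined by their values at $t+s$ and $t+2s$. Therefore, for almost every $(u,v)$,
$$w(u)=A_0(u,v)+\sum_{k=1}^2A_k(u,v)\,w\big(\Phi_\theta(ks;u,v)\big),\tag{13}$$
with smooth bounded coefficients. For large $N$, uniformly in $u$, both values of $w$ on the right have norm at most $N$ for more than half of the velocities $v$. So $w$ is locally essentially bounded. Averaging (13) in $v$ and changing variables as before shows that $w$ has a smooth representative on $\mathcal W$.

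For $\Lambda$-almost every mark, with $x=(u,v)$, we now have $E_\omega/\sigma=w\circ z_x$ on $[0,T)$. Evaluating this identity and (11) at time zero gives
$$a/\sigma=\big(w(u),Dw(u)v\big),\tag{14}$$
$$g+D^2w[v,v]+Dw\,F_\theta-B_0w-B_1Dw\,v=0.\tag{15}$$
By continuity, (15) holds on $\Omega$. By analyticity in $v$, it holds on $U_2\times\mathbb R^d$.

**Step 5: a better coordinate map.** Put $\tilde h_M=h_M+\delta_Mw$. By Taylor expansion of (1), $\mathcal R_{\tilde h_M,\eta_M}/\delta_M$ converges in $C^\infty_{\rm loc}(U_2\times\mathbb R^d)$ to the left side of (15), which is zero.

Let $\zeta'_M=(\eta_M,\tilde h_M(u_0),D\tilde h_M(u_0))$. Its last two entries tend to $(P_*,A_*)$, so $\zeta'_M\in Z$ for large $M$. By (7), $\|h_{\zeta'_M}-\tilde h_M\|_{C^2(\overline U)}=o(\delta_M)$. Hence $\|\mathcal R_{\zeta'_M}\|=o(\delta_M)$.

For clips with $x_m=(u_m,v_m)\in U\times V$, we also have, uniformly,
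$$a_m^{\zeta'_M}=a_m-\delta_M\big(w(u_m),Dw(u_m)v_m\big)+o(\delta_M).$$
By (14), for every $\beta>0$ the open set
$$\{x\in\Omega,\ \sigma>0,\ |a/\sigma-(w(u),Dw(u)v)|<\beta\}$$
has full $\Lambda$-measure. It therefore contains all but $o(M)$ of the marks, so $\operatorname{med}(\zeta'_M)=o(\delta_M)$. This contradicts the minimality of $\delta_M>0$. ∎

*Proof of Corollary 4.4.* The coefficients of a polynomial of fixed degree are bounded by a constant times its supremum on $V$. For part 1, apply this to (6), and replace $h$ by its affine Taylor polynomial at $u_0$. For part 2, the linear coefficient of (1) is $(\gamma_\eta-\gamma_\theta)Dh$, and $\|Dh\|\ge1/(2L)$. The lower bound is Theorem 4.3, with $\eta-\theta$ in the direction of $\gamma$. ∎

## D Proofs for the ambiguity results

### D.1 Proof of Proposition 4.1

For any law, the initial states whose paths meet a given smooth arc are smoothly parametrized by two times and one velocity. Since $d+2<2d$, they form a null set. By Fubini, almost every $M$-tuple of solutions is pairwise disjoint.

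Simplicity is an open condition on the initial state. The law $\eta$ thus has $M$ pairwise disjoint simple solutions $\hat z_m$.

Any two systems of $M$ disjoint embedded parametrized arcs in $D$ are isotopic. Indeed, one shrinks each arc along itself, straightens it, and moves the resulting short segments without collisions. By the isotopy extension theorem (Hirsch, 1976, Ch. 8), a smooth isotopy of a compact submanifold extends to a compactly supported ambient isotopy. Its final map $f$ satisfies $f\circ z_m=\hat z_m$. ∎

### D.2 Proof of Theorem 4.3

For small $r$, all clips are uniformly bi-Lipschitz in time, and $v\mapsto(\Phi_\theta(t;u,v)-u)/t$ is $C^1$-close to the identity for $0<|t|\le T$. Hence a random $z(t)$ has bounded density, and $(z(t),z(s))$ has density at most $C|t-s|^{-d}$. The clips are almost surely disjoint, as shown in Appendix D.1. Put $\delta=cM^{-1/(d-2)}$, and let $|\eta-\theta|\le\delta$.

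**Step 1: propagation without growth.** Let $B(u)=1+|u-u_0|^2/r$. For small $r$, along any clip $z$, the function $\beta=B\circ z$ satisfies
$$1\le\beta\le2,\qquad|\beta'|\le C,\qquad\beta''\ge c_0/r,$$
with $C$ and $c_0>0$ independent of $r$.

Given $t_0$ and a vector $q_0$ with $|q_0|\le\delta$, take the $\eta$-solution $\hat z=z+e$ with $e(t_0)=\beta(t_0)q_0$ and $e'(t_0)=\beta'(t_0)q_0$. For small $c$, it exists on $[0,T]$. Gronwall's inequality gives $|e|+|e'|+|e''|\le C\delta$, again with $C$ independent of $r$. Thus, for small $r$,
$$|e(t)|\le\delta\big(\beta(t_0)+\beta'(t_0)(t-t_0)\big)+C\delta(t-t_0)^2\le\delta\beta(t).$$
The normalized displacement $q=e/\beta$ therefore satisfies
$$q(t_0)=q_0,\qquad|q|\le\delta,\qquad|q'|\le C\delta.\tag{16}$$

**Step 2: matching along a tree.** Weight each pair of clips by the distance between their paths, and take a rooted minimum spanning tree. Apply Step 1 to the root with $t_0=0$ and $q_0=0$. For each child, choose a closest pair of points on it and on its parent. Apply Step 1 so that $q$ takes the same value at these two points. By (16), the bound $|q|\le\delta$ persists through the whole tree. This defines $q$ on $R_z$.

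A *cycle* is a cyclic list of $k\ge2$ distinct clips, each with an entry time and an exit time, in either order. Its *gaps* are the distances from each exit point to the next entry point. Its *span* $\ell$ is the largest absolute difference between the entry and exit times of one clip.

Take points $u,u'$ on different clips. The tree path between those clips, closed by the pair $(u,u')$, is a cycle. All its gaps are at most $|u-u'|$, since otherwise exchanging an edge would give a lighter spanning tree. By (16),
$$|q(u)-q(u')|\le C_1\delta\min(1,k\ell).\tag{17}$$

Fix a small $\lambda>0$ and put $\varepsilon=C_1\delta/\lambda$. Call a cycle *tight* if $\ell>0$ and all its gaps are at most $\varepsilon\min(1,k\ell)$. This notion does not involve $\eta$. If there is no tight cycle, (17) gives $|q(u)-q(u')|\le\lambda|u-u'|$. For points on the same clip, this inequality follows from (16) when $c$ is small.

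**Step 3: tight cycles are unlikely.** Let $0<\sigma\le1$. A random clip passes within $\sigma$ of a fixed clip with probability at most $C\sigma^{d-2}$. To see this, test $O(1/\sigma)$ grid times against a tube of volume $O(\sigma^{d-1})$.

Next fix two clips, possibly equal. The probability that a random clip passes within $\sigma$ of the first and of the second, at times whose separation lies in $(b/2,b]$, is at most
$$C\sigma^{2d-4}b^{2-d}.\tag{18}$$
If $\sigma\ge b/10$, this follows from the previous bound. Otherwise there are $O(b/\sigma^2)$ pairs of grid times. At each pair the positions have joint density $O(b^{-d})$. They must lie in the two tubes and within $O(b)$ of each other, which is a set of volume $O(\sigma^{d-1}\cdot b\sigma^{d-1})$. Multiplying gives (18).

Consider tight cycles of length $k$ with span in $(b/2,b]$, where $b\le1$ is dyadic. Put $\sigma=\varepsilon\min(1,kb)$. List the clips cyclically with one of largest span last, and reveal them in that order. Apply the first bound to clips $2,\dots,k-1$ and (18) to the last clip. The probability that any tight cycle exists is then at most
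$$\sum_{k\ge2}(CM\varepsilon^{d-2})^k\sum_{b}\min(1,kb)^{k(d-2)}\,b^{2-d}.$$
Since $k\ge2$, the inner sum is at most
$$k^{2(d-2)}\sum_{b\le1/k}b^{d-2}+\sum_{b>1/k}b^{2-d}\le Ck^{d-2}.$$
Also $M\varepsilon^{d-2}=(C_1c/\lambda)^{d-2}$. For small $c$, the probability is therefore below $\alpha$, uniformly in $M$.

**Step 4: a smooth state map.** Suppose there is no tight cycle. The displacement $e=Bq$ is bounded by $2\delta$, and for small $c$ it is $3\lambda$-Lipschitz on $R_z$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem. Mollify the extension at a scale $s$ much smaller than the distances between the clips and than their tubular radii.

Near each clip there is also an exact smooth extension with gradient $O(\delta)$. It is obtained by composing $\hat z_m-z_m$ with nearest-point projection onto a slightly prolonged arc. The two maps differ by $O(\lambda s)$ within distance $2s$ of the clip. Join them with a cutoff of gradient $O(1/s)$.

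The result is a smooth extension $\tilde e$ of $e$ with $\|D\tilde e\|_\infty\le C\lambda$, where $C$ does not depend on $M$. Choose $\lambda$ so that $C\lambda\le1-1/L$, and then choose $c$ as above. The map $f=\mathrm{id}+\tilde e$ is a smooth $L$-bi-Lipschitz diffeomorphism, and each $f\circ z_m=\hat z_m$ solves the law $\eta$. ∎
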